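# A short proof of exactness and power for the selective test of a bicluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Sun and Taylor constructed an exact test for the significance of the largest average submatrix of a Gaussian matrix, and showed that it has full asymptotic power at the minimax signal-to-noise ratio. We give short, self-contained proofs of both results. Exactness follows from a translation identity. Power follows from a single union bound, in which the empty submatrix is counted as a competitor and the sum is evaluated by the binomial theorem. The resulting power bound is slightly stronger than the original and holds under weaker hypotheses.

## 1 Introduction

Given a noisy matrix, a biclustering algorithm reports a set of rows and columns on which the entries look unusually large. Since the data chose this submatrix, a test of its significance must account for the choice. We work in the model of Lee, Sun and Taylor [6]:

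$$
X=M+Z\in\mathbf R^{n\times n},\qquad M=\mu\mathbf 1_{A_0},\qquad A_0=I_0\times J_0. \tag{1.1}
$$

Here $\mu\ge0$, $|I_0|=|J_0|=k$ with $1\le k<n$, and $\mathbf 1_A$ is the indicator matrix of $A\subset[n]^2$. The $Z_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables. Since $\sigma$ is known, we rescale so that $\sigma=1$.

Write $X(A)=\sum_{(i,j)\in A}X_{ij}$, and let $\mathscr S$ be the family of blocks $I\times J$ with $|I|=|J|=k$. The *largest average submatrix* $\hat A$ is the almost surely unique maximizer of $X(A)$ over $\mathscr S$. The hypothesis to be tested, at a level $\alpha\in(0,1)$, is

$$
H_0: M(\hat A)=0. \tag{1.2}
$$

Our contribution is a simpler proof of the main result of [6], which has two parts. In section 2 we show that

1. the test of [6] and its confidence intervals are exact in finite samples [6, Corollary 2.3 and Theorem 2.4];
2. the test has power at least $1-\frac4{n-k}$ wherever [6, Theorem 2.5] guarantees $1-\frac5{n-k}$, and the asymptotic condition $C>4$ of that theorem can be relaxed to $C>2\sqrt2$.

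Sections 3 and 4, which the main result does not need, apply the same argument to scan statistics and to the largest row/column sum test. The power bounds are proved in full in the appendix.

### 1.1 Related work

In [6], exactness is deduced from the polyhedral lemma of Lee, Sun, Sun and Taylor [5]. We keep the idea behind that lemma, which is to separate the test statistic from an independent residual. We also write the pivot as a ratio of two tail probabilities, a form that Sood [7] uses to simplify inference on the largest of independent observations. Section 2.1 is a direct specialization of these two ideas. The principle that conditioning costs little when the winner is well separated is also known; see Andrews, Kitagawa and McCloskey [1] and [7].

The main simplification concerns power. That $\hat A=A_0$ with high probability at the minimax rate is due to Kolar et al. [4] and Balakrishnan et al. [2]. Butucea, Ingster and Suslina [3] found the sharp constants, which we do not attain. The standard method is a union bound over blocks, grouped by their overlap with $A_0$. We also use a union bound, but we sum it with a generating function for Hamming distance, as is customary in coding theory.

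Recovery alone does not give power, because the denominator of the p-value is a random Gaussian tail that may be very small. We obtain recovery and rejection from the same event. Thus the proof needs no prior recovery theorem, no enumeration of overlaps, no separate probabilistic estimate of the truncation limit, and no Mills ratio bounds.

We know of no proof of the power theorem other than the one in the supplement to [6]. We have not seen that supplement, so our comparison rests on the main text of [6], and individual steps may coincide.

## 2 Inference from the margin of a submatrix

For $A\in\mathscr S$, define the *margin* and the *truncation limit*

$$
g_A(X)=\min_{B\in\mathscr S\setminus\{A\}}\frac{X(A)-X(B)}{|A\setminus B|},\qquad V_A(X)=X(A)-k^2g_A(X). \tag{2.1}
$$

Let $Q=1-\Phi$ be the standard normal tail, and set

$$
p(\nu)=\frac{Q\big((X(\hat A)-\nu)/k\big)}{Q\big((V_{\hat A}(X)-\nu)/k\big)}. \tag{2.2}
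$$

The test rejects $H_0$ when $p(0)\le\alpha$.

This is the test of [6]. Indeed, $|A\setminus B|=k^2-|I\cap I'||J\cap J'|$ for $A=I\times J$ and $B=I'\times J'$. So $V_{\hat A}$ is the limit $\mathcal V^-$ of [6, (2.9)], and $1-p(M(\hat A))$ is the pivot of [6, (2.10)].

### 2.1 Exactness for the largest average submatrix

Fix $A\in\mathscr S$. Adding $t$ to every entry in $A$ raises $X(A)-X(B)$ by $t|A\setminus B|$. Hence the margin has two properties:

$$
\{\hat A=A\}=\{g_A(X)>0\}\ \text{ a.s.},\qquad g_A(X+t\mathbf 1_A)=g_A(X)+t. \tag{2.3}
$$

By the second property, $V_A(X+t\mathbf 1_A)=V_A(X)$ for every $t$. So $V_A(X)$ is a function of the residual $X-k^{-2}X(A)\mathbf 1_A$. The residual and $X(A)$ are jointly Gaussian and uncorrelated, hence independent. It follows that

$$
U=Q\Big(\frac{X(A)-M(A)}k\Big)\qquad\text{and}\qquad W=Q\Big(\frac{V_A(X)-M(A)}k\Big)
$$

are independent, with $U\sim\mathrm{Unif}(0,1)$ and $0<W<1$.

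By the first property, $\{\hat A=A\}=\{U<W\}$ almost surely, and on this event $p(M(A))=U/W$. Therefore, for $0<u<1$,

$$
\mathbf{Pr}\big(\hat A=A,\ p(M(A))\le u\big)=\mathbf{Pr}(U\le uW)=u\,\mathbf E[W]=u\,\mathbf{Pr}(\hat A=A).
$$

Dividing by $\mathbf{Pr}(\hat A=A)=\mathbf E[W]>0$ gives the conditional claims below. Summing over the relevant blocks $A$ gives the unconditional ones.

**Theorem 2.1.** *For every mean matrix $M$ and every $A\in\mathscr S$,*

$$
p(M(A))\mid\{\hat A=A\}\sim\mathrm{Unif}(0,1).
$$

*In particular, if $M(A)=0$, then given $\hat A=A$ the test rejects with probability exactly $\alpha$. The overall probability of a false rejection is $\alpha\,\mathbf{Pr}(M(\hat A)=0)\le\alpha$. The confidence interval $\{\nu:\alpha/2\le p(\nu)\le1-\alpha/2\}$ of [6] contains $M(\hat A)$ with probability exactly $1-\alpha$, both conditionally on $\hat A$ and unconditionally.*

### 2.2 Power at the minimax rate

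We first recall the statement to be recovered. Let $k\le n/2$ and $\mu=C\sqrt{2\log(n-k)/k}$. Theorem 2.5 of [6] asserts that the power is at least $1-\frac5{n-k}$ when

$$
C>\max\left(\frac1{\sqrt{\alpha\log(n-k)}\,(\sqrt k-5/4)},\ 4+4\sqrt{\frac{\log(2/\alpha)}{\log(n-k)}}\right), \tag{2.4}
$$

and that it tends to one as $n\to\infty$ for fixed $C>4$.

The test rejects once the margin and the average entry of the selected block are both large enough. The average entry is the ratio in (2.1) with $B=\emptyset$. So the two requirements have the same form, and one union bound covers both. This gives the following theorem, proved in Appendix A.

**Theorem 2.2.** *Let $1\le k<n$ and $\tau>0$. If $\mu\ge\tau+\frac1k\sqrt{2\log(1/\alpha)}$, then*

$$
\mathbf{Pr}\big(\hat A=A_0\text{ and the test rejects}\big)\ge1-2n\,e^{-k\tau^2/16}.
$$

To specialize it, let $k\le n/2$ and $m=n-k\ge2$, so that $n\le 2m$. Take $\mu=C\sqrt{2\log m/k}$ and $\tau=c\sqrt{2\log m/k}$ with $c>0$. The hypothesis of Theorem 2.2 becomes

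$$
C\ge c+\sqrt{\frac{\log(1/\alpha)}{k\log m}},
$$

and the failure probability is at most $2n\,m^{-c^2/8}\le4m^{1-c^2/8}$. Choosing $c=4$ gives the first claim below. Choosing any fixed $c\in(2\sqrt2,C)$ gives the second.

**Corollary 2.3.** *Let $k\le n/2$, $n-k\ge2$ and $\mu=C\sqrt{2\log(n-k)/k}$. If*

$$
C\ge4+\sqrt{\frac{\log(1/\alpha)}{k\log(n-k)}}, \tag{2.5}
$$

*then $\mathbf{Pr}(\text{reject }H_0)\ge1-\frac4{n-k}$. For fixed $\alpha$ and fixed $C>2\sqrt2$, the power tends to one along every sequence $(n,k)$ with $n\to\infty$ and $k\le n/2$.*

Since (2.4) implies (2.5), the corollary contains both assertions of [6, Theorem 2.5].

## 3 Other scan statistics

Section 2.1 did not use the product structure of the blocks. Let $X$ be a Gaussian vector with mean $M$ and identity covariance. Let $\mathscr S$ be any family of at least two index sets, none contained in another, and let $\hat A$ maximize $X(A)$ over $\mathscr S$. For each set $A$, replace $k$ by $\sqrt{|A|}$ in (2.1) and (2.2). The denominators $|A\setminus B|$ are positive and (2.3) still holds, so the proof in section 2.1 applies unchanged.

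**Theorem 3.1.** *For every $A$ in such a family, $p(M(A))\mid\{\hat A=A\}\sim\mathrm{Unif}(0,1)$.*

## 4 Extension to the largest row/column sum test

A tractable alternative studied in [6] takes $\hat A$ to consist of the $k$ rows with the largest sums $r_i$ and the $k$ columns with the largest sums $c_j$. For $A=I\times J$, redefine the margin as

$$
g_A(X)=\frac1k\min\Big(\min_{i\in I,\ i'\notin I}(r_i-r_{i'}),\ \min_{j\in J,\ j'\notin J}(c_j-c_{j'})\Big), \tag{4.1}
$$

and define $V_A$ and $p$ from it as before. Adding $t\mathbf 1_A$ to $X$ raises each difference in (4.1) by $kt$, so (2.3) holds again. Hence the truncation interval is $(V_A,\infty)$, the statistic $1-p(0)$ is that of [6, (4.5)], and Theorem 2.1 holds with the same proof. The following power bound is proved in Appendix B.

**Theorem 4.1.** *Let $k\le n/2$. If $k\mu\ge\frac72\sqrt{n\log(n-k)}+\sqrt{2\log(1/\alpha)}$, then the largest row/column sum test has power at least $1-\frac2{n-k}$.*

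Appendix B also checks that this implies [6, Theorem 4.1]. We read the condition printed there as $n\ge k/2$ to mean $k\le n/2$, as in the asymptotic part of that theorem.

## 5 Conclusion

Both properties of the selective test come from the margin of the selected block. The test is exact because the margin increases by $t$ when every entry of the block does. It is powerful because, at the minimax rate, the planted block beats every other block and the empty block with room to spare.

## References

[1] I. Andrews, T. Kitagawa and A. McCloskey. Inference on winners. *Quarterly Journal of Economics*, 2024.

[2] S. Balakrishnan, M. Kolar, A. Rinaldo, A. Singh and L. Wasserman. Statistical and computational tradeoffs in biclustering. *NIPS Workshop on Computational Trade-offs in Statistical Learning*, 2011.

[3] C. Butucea, Yu. I. Ingster and I. A. Suslina. Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. arXiv:1303.5647, 2013.

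[4] M. Kolar, S. Balakrishnan, A. Rinaldo and A. Singh. Minimax localization of structural information in large noisy matrices. *Advances in Neural Information Processing Systems 24*, 2011.

[5] J. D. Lee, D. L. Sun, Y. Sun and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 2016.

[6] J. D. Lee, Y. Sun and J. E. Taylor. Evaluating the statistical significance of biclusters. *Advances in Neural Information Processing Systems 28*, 2015.

[7] A. Sood. Selective inference is easier with p-values. arXiv:2411.13764, 2024.

## Appendix A: Proof of Theorem 2.2

We use one Gaussian inequality:

$$
Q(x+y)\le e^{-y^2/2}\,Q(x)\qquad(x,y\ge0). \tag{A.1}
$$

It follows by integrating $e^{-(u+y)^2/2}\le e^{-y^2/2}e^{-u^2/2}$ over $u\ge x$. At $x=0$ it reads $Q(y)\le\frac12e^{-y^2/2}$.

Put $\delta=\sqrt{2\log(1/\alpha)}$ and $q=e^{-k\tau^2/16}$. We may assume $2nq\le1$, since otherwise there is nothing to prove. Call $B=I\times J$ a *competitor* if either $B\in\mathscr S\setminus\{A_0\}$ or $I=J=\emptyset$. Let $G$ be the event that every competitor satisfies

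$$
Z(B)-Z(A_0)\le\tau\,|A_0\setminus B|. \tag{A.2}
$$

**On $G$, the test selects $A_0$ and rejects.** Since $M(A_0)-M(B)=\mu|A_0\setminus B|$, every competitor satisfies

$$
\frac{X(A_0)-X(B)}{|A_0\setminus B|}\ge\mu-\tau\ge\frac\delta k .
$$

The nonempty competitors give $kg_{A_0}(X)\ge\delta>0$, so $\hat A=A_0$. The empty competitor gives $T:=X(A_0)/k\ge\delta$. By (A.1) with $x=T-\delta$ and $y=\delta$,

$$
p(0)=\frac{Q(T)}{Q(T-kg_{A_0}(X))}\le\frac{Q(T)}{Q(T-\delta)}\le e^{-\delta^2/2}=\alpha. \tag{A.3}
$$

**The event $G$ has probability at least $1-2nq$.** Fix a competitor $B=I\times J$ and let $d=|A_0\triangle B|$, so that $Z(B)-Z(A_0)\sim\mathcal N(0,d)$. Since $|B|\le|A_0|$, we have $|A_0\setminus B|\ge d/2$.

Each row in $I\triangle I_0$ contains $k$ cells of $A_0\triangle B$, so $d\ge k|I\triangle I_0|$. Likewise $d\ge k|J\triangle J_0|$, and hence $d\ge\frac k2\big(|I\triangle I_0|+|J\triangle J_0|\big)$. Thus $B$ violates (A.2) with probability at most

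$$
Q\big(\tau\sqrt d/2\big)\le\tfrac12e^{-\tau^2d/8}\le\tfrac12\,q^{|I\triangle I_0|+|J\triangle J_0|}.
$$

Sum the right side over *all* pairs $(I,J)\ne(I_0,J_0)$ of subsets of $[n]$, whatever their sizes. The binomial theorem gives $\sum_{I\subset[n]}q^{|I\triangle I_0|}=(1+q)^n$, so

$$
\mathbf{Pr}(G^c)\le\tfrac12\big((1+q)^{2n}-1\big)\le\tfrac12\big(e^{2nq}-1\big)\le2nq.
$$

The last step uses $e^y-1\le2y$ for $0\le y\le1$. ∎

## Appendix B: Proof of Theorem 4.1

Let $m=n-k$, and keep $\delta$ and $T$ as above. For $A=A_0$, consider $T$ and the $2km$ differences in (4.1). Each is normal with mean $k\mu$ and variance at most $2n$. So each falls below $\delta$ with probability at most

$$
\tfrac12e^{-(k\mu-\delta)^2/(4n)}\le\tfrac12m^{-3}.
$$

Outside an event of probability at most $(2km+1)/(2m^3)\le2/m$, we therefore have $kg_{A_0}(X)\ge\delta$ and $T\ge\delta$. Then $\hat A=A_0$, and (A.3) shows that the test rejects. ∎

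**Comparison with [6, Theorem 4.1].** That theorem takes $k\mu=C\sqrt{n\log m}$ and asserts power at least $1-9/m$, under hypotheses that imply $C>4$ and $C>2\log(2/\alpha)/\sqrt{\log m}$. The assertion is vacuous unless $m\ge10$. In that case $n\ge11$ and $n\sqrt{\log m}>16$. Multiplying the two bounds on $C$ gives

$$
\Big(\frac{k\mu}8\Big)^2>\frac{n\sqrt{\log m}}8\,\log\frac2\alpha>\delta^2,
$$

while $C>4$ gives $\frac78k\mu>\frac72\sqrt{n\log m}$. Together these yield the hypothesis of our Theorem 4.1. For fixed $\alpha$ and $C>4$, that hypothesis also holds for all large $n$, which gives the asymptotic assertion.
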